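# Parameter Estimation in Imbalanced Gaussian Mixtures with Malicious Noise: Optimal Separation and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of both means of an imbalanced mixture of two Gaussians in $\mathbb R^n$, when noise of an arbitrary distribution may be almost as frequent as the smaller component. We give a polynomial-time algorithm that needs a squared Mahalanobis separation of only $\lambda\gtrsim\log(1/w_2)$, where $w_2$ is the smaller weight. For spherical components, it attains the minimax error, up to a constant, from $O(n/(w_2\epsilon^2)+n/(w_2\lambda)^2)$ samples. For an unknown common covariance and small $w_2$, it uses $\tilde O(n/(w_2\epsilon^2)+w_2^2n^2/\epsilon^2+n^2/(w_2^2\lambda^4))$ samples, which can be far below $n^2$. In both cases, the last term disappears once $\lambda\gtrsim\sqrt{n\log(1/w_2)}$. The first term is statistically necessary, and the others match low-degree lower bounds up to logarithmic factors.

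## 1 Introduction

A rare subpopulation contributes few samples, and a little noise can imitate it. Xu and Marecek [1] isolated this difficulty in the following problem.

**Definition 1 (Parameter Estimation in Noisy 2-GMM).** Estimate $\mu_1,\mu_2\in\mathbb R^n$ from $m$ independent samples of
$$w_1N(\mu_1,\Sigma)+w_2N(\mu_2,\Sigma)+w_3Q,$$
where $\Sigma\succ0$ is unknown and $Q$ is an arbitrary distribution.

**Assumption 1.** $w_1\ge w_2>0$ and $w_3\le(1-\gamma)w_2$, for a fixed $\gamma\in(0,1)$.

Write $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|$, $\lambda=\|\mu_2-\mu_1\|_\Sigma^2$ and $\ell=\log(1/w_2)$. The table compares the main theorem of [1] with ours, up to constants. Sample sizes are shown at the separation that [1] requires, and some further terms of [1] are omitted.

| | Xu and Marecek [1] | Theorem 3.1 |
|---|---|---|
| separation $\lambda$ | at least $\sqrt{n\ell}+\ell$ | $\ell$ |
| spherical: error in $\mu_1$ | $(w_2/w_1+\epsilon)\sqrt{\log n}$ | $w_3+\epsilon\sqrt{w_2}$ |
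| spherical: error in $\mu_2$ | $(w_3/w_2+\epsilon)\sqrt{\log n}$ | $w_3/w_2+\epsilon$ |
| spherical: samples | $\tilde O(n/(w_2\epsilon^2))$ | $O(n/(w_2\epsilon^2))$ |
| general: error in $\mu_2$ | $(\sqrt{w_3/w_2}+\epsilon)\sqrt{\log n}$ | $w_3/w_2+w_3\log(1/w_3)+\epsilon$ |
| general: samples | $\tilde O((n/w_2+n^2)/\epsilon^2)$ | $\tilde O((n/w_2+w_2^2n^2)/\epsilon^2)$ |

Later work treats more general mixtures, but gives weaker guarantees for Definition 1. For $\Sigma=I$, Dmitriev et al. [2] reach $\lambda\gtrsim\ell$ with $(n/w_2)^{O(\ell)}$ samples and time, and lose a logarithmic factor in the error. For unknown covariance, Jia and Vempala [3] need a separation polynomial in $1/w_2$, and Anderson et al. [4] use $n^{O(\ell)}f(1/w_2)$ samples. Without separation, Bakshi et al. [5] obtain total variation error $w_3^{\Omega(1)}$, and Liu and Moitra [6] obtain $\tilde O(w_3)$ for weights bounded below, both from polynomially many samples. Error linear in the noise level is known for a single Gaussian [7, 8]. Robust estimation of a single Gaussian with unknown covariance from subquadratically many samples is studied in [9].

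Our contributions are the following.

- For spherical components, we obtain in polynomial time the error that would be optimal if the two Gaussians were labelled. The separation is optimal up to a constant, and $w_3/w_2$ may be any constant below 1.
- For unknown covariance, we show that imbalance can reduce the sample size. For example, if $w_2=n^{-1/3}$, $\lambda\ge n^{1/3}$ and $\epsilon$ is constant, then $\tilde O(n^{4/3})$ samples suffice.
- Xu and Marecek raise the question of tightness. We give a lower bound for every term of our sample sizes, either statistical or against low-degree polynomials.

## 2 The Algorithm

The algorithm finds a hyperplane that roughly separates the components. It then alternates between robust estimation within the two clusters and random reassignment by the estimated posterior. This is a robust form of stochastic EM [10]. Local convergence at logarithmic separation is known in the absence of noise [11, 12].

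A *pair difference* is $(x-x')/\sqrt2$ for two samples $x,x'$, and pairs are always disjoint. Every step uses fresh samples, with Steps 1 and 2 sharing half of them. The subroutines SPLIT, MEAN and COV are given in the appendices.

**Algorithm 1.** *Input:* $m$ samples, $w_1$, $\epsilon$, and, in the non-spherical case, an upper bound $\kappa$ on the condition number of $\Sigma$.

1. Let $\hat\sigma$ be 40 times the empirical $1/6$-quantile of the absolute first coordinate of pair differences. In the spherical case, divide all data by $\hat\sigma$. Otherwise, whiten the data by the output of COV on pair differences. All calls to COV start from $\Sigma_0=\kappa\hat\sigma^2I$, in the original coordinates.
2. Let $\pi_1,\pi_2$ be the indicators of the two sides of the hyperplane returned by SPLIT.
3. Let $J=\lfloor\log_4(1/\epsilon)\rfloor$. For $j=J,\dots,0$, draw two batches of size $N_j=\lfloor2^{-j}m/8\rfloor$, and send each point $x$ to cluster $k$ with probability $\pi_k(x)$.
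   - (a) Compute $\hat\Sigma$ from the larger cluster of the first batch. In the spherical case, match the interquartile range of the first coordinate. Otherwise, run COV on pair differences and whiten by $\hat\Sigma$.
   - (b) In the second batch, let $\hat w_k$ be the fraction of points in cluster $k$, and let $\hat\mu_k$ be the output of MEAN on that cluster.
   - (c) Let $\pi_1,\pi_2$ be the posterior probabilities under $\sum_k\hat w_kN(\hat\mu_k,\hat\Sigma)$.
4. Return the last estimates, in the original coordinates. In the spherical case, return the first-round estimates instead if a later round is undefined, or if a final mean is more than a large constant times $\hat\sigma$ from its first-round value.

## 3 The Sample Complexity

Running times count arithmetic operations and eigendecompositions.

**Theorem 3.1.** There are constants $C_0,C$, depending only on $\gamma$, with the following property. Let $\epsilon\in(0,1]$ and $\lambda\ge C_0\ell$. Put $\Psi=n/\lambda^2$ if $\lambda<C_0\sqrt{n\ell}$, and $\Psi=0$ otherwise. Algorithm 1 runs in time $\mathrm{poly}(m,n,\log\kappa)$. With probability at least $0.9$, and up to the order of its two outputs, it satisfies the following.

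(i) If $\Sigma=\sigma^2I$ with $\sigma$ unknown, and
$$m\ge C_0\Big(\frac n{w_2\epsilon^2}+\frac{\Psi}{w_2^2}\Big),$$
then, for $k=1,2$,
$$\|\hat\mu_k-\mu_k\|_\Sigma\le C\Big(\frac{w_3}{w_k}+\epsilon\sqrt{\frac{w_2}{w_k}}\Big).$$

(ii) If $\Sigma$ is arbitrary, $w_2\le1/C_0$, and
$$m\ge\log^{C_0}(8m\kappa)\Big(\frac n{w_2\epsilon^2}+\frac{w_2^2n^2}{\epsilon^2}+\frac{\Psi^2}{w_2^2}\Big),$$
then, with $\delta=w_3/w_2+w_3\log(1/w_3)+\epsilon$,
$$\|\hat\mu_2-\mu_2\|_\Sigma\le C\delta,\qquad\|\hat\mu_1-\mu_1\|_\Sigma\le C\sqrt{w_2}\,\delta,\qquad\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|\le C\delta.$$

**Remark 1.** The non-spherical result of [1] requires $\sigma_{\min}(\Sigma)\gtrsim\sqrt{w_2\log n}\,\|\Sigma\|$. This already forces $w_2=O(1/\log n)$ and a condition number $O(w_2^{-1/2})$.

**Remark 2.** In (ii), the error in $\mu_2$ is optimal up to a constant whenever $w_2\log(1/w_3)\le1$.

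### 3.1 Main Ideas of the Proof

Assignment by the true posterior would give two exactly Gaussian clusters, plus noise. An estimated posterior distorts their densities, but the distortion is small in $L^2$. Our estimators pay only linearly for such a distortion, so each round contracts the error at a rate independent of $\epsilon$. The four lemmas below are proved in the appendices.

**Notation.** Constants $C,c>0$ depend only on $\gamma$ and may change from line to line. The density of $N(\mu_k,\Sigma)$ is $\phi_k$. The *relative error* of $\hat\Sigma$ is $\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|$. For $\tau\le1/2$, we call $\Sigma$ *$\tau$-white* if $\|\Sigma/\sigma^2-I\|\le\tau$ for some $\sigma\in[1/80,1]$.

**Definition 2.** An assignment rule $(\pi_1,\pi_2)$ is *$\chi$-good* if, for $k=1,2$,
$$\pi_k\cdot(w_1\phi_1+w_2\phi_2)=w_k(1+h_k)\phi_k+\rho_k,$$
where $h_k\ge-1$, $\|h_k\|_{L^2(\phi_k)}\le\chi$, and $\rho_k\ge0$ has mass at most $\chi^2w_k$.

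**Lemma 3.2 (Initial split).** For each $c_1>0$, there is $C_1$ such that the following holds. Let $\Sigma$ be $\tau$-white, $\lambda\ge C_1\ell$ and $N\ge C_1n/w_2$. Suppose that either (a) $\lambda\ge C_1\sqrt{n\ell}$, or (b) $\tau+\sqrt{n/N}\le w_2\lambda/C_1$. From $5N$ samples, SPLIT returns in polynomial time, with probability $0.98$, a rule that is $c_1w_2/4$-good up to order.

**Lemma 3.3 (Mean).** Let $\Sigma$ be $\tau$-white, $C\sqrt{n/N}\le\xi\le c$ and $\eta\le1-\gamma/2$. Draw $N$ points from $N(\mu,\Sigma)$. Delete each point $x$ independently with probability $q(x)$, where $\mathbb Eq^2\le\xi^2$, and add at most $\eta N$ arbitrary points. With probability $1-Ce^{-c\xi^2N}$, MEAN returns in polynomial time an estimate with
$$\|\hat\mu-\mu\|\le C(\eta+\sqrt{\eta\tau}+\xi).$$
It is not given $\eta$, $\tau$ or $\xi$.

**Lemma 3.4 (Posterior).** Let $\lambda\ge C\ell$ and $\beta\le c\sqrt\lambda$. Suppose that $\|\hat\mu_k-\mu_k\|_\Sigma$ and $|\log(\hat w_k/w_k)|$ are at most $\beta$ for $k=1,2$, and that $\hat\Sigma$ has relative error at most $\min(\beta,c)$. Then the estimated posterior is $\beta e^{-\lambda/50}$-good.

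**Lemma 3.5 (Covariance).** Let $L\ge C\log(2nN)$ and $\Sigma\preceq\Sigma_0\preceq e^L\Sigma$. Let $R$ be within total variation $\eta$ of a distribution $\nu=(1+h)N(0,\Sigma)$, where $\|h\|_{L^2(N(0,\Sigma))}\le\chi$ and $\eta\ge L^Cn/N$. Suppose that $\eta\le c$ and
$$\tau:=C\Big(\eta\log\frac1\eta+\chi\Big)+L^C\Big(\sqrt{\frac nN}+\sqrt{\frac{(\eta+\chi)n}{\sqrt N}}\Big)\le c.$$
Given $\Sigma_0$, $L$ and $N$ samples of $R$, COV returns in polynomial time, with probability $1-L^{-2}$, an estimate of relative error at most $\tau$.

**Proof of Theorem 3.1.** Choose $c_1$ small and then $C_0$ large. Put $L=C\log(8m\kappa)$.

*Steps 1 and 2.* Let $\sigma_1^2=\Sigma_{11}$, and let $y$ be the first coordinate of a pair difference. Both points are noise with probability at most $1/9$, and both come from the same Gaussian with probability at least $2/9$. Hence $\Pr(|y|\le\sigma_1/40)\le0.14$ and $\Pr(|y|\le2\sigma_1)\ge0.21$. So $\sigma_1\le\hat\sigma\le80\sigma_1$ with probability $0.99$.

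In case (i), the rescaled covariance is $0$-white, and Lemma 3.2 applies.

In case (ii), $\Sigma\preceq\Sigma_0\preceq6400\kappa^2\Sigma$, and pair differences are within total variation $4w_2$ of $N(0,\Sigma)$. Lemma 3.5 gives
$$\tau\le Cw_2\ell+L^C\big(\sqrt{n/m}+(w_2^2n^2/m)^{1/4}\big)\le c.$$
If $\Psi=0$, condition (a) of Lemma 3.2 holds. Otherwise $\Psi\le C_0^2\ell\Psi^2$, and the term $\Psi^2/w_2^2$ in the sample size gives condition (b).

*Step 3.* Put $\epsilon_j=4^j\epsilon\le1$. Let $\delta_j=w_3/w_2+\epsilon_j$ in case (i), and add $w_3\log(1/w_3)$ to it in case (ii). Thus $\delta_j\le3$. We show by induction that the rule used in round $j$ is $\chi_j$-good, where $\chi_j=c_1w_2\delta_j$. This holds for $j=J$, because $\epsilon_J\ge1/4$.

One draw contributes to cluster $k$ the measure $w_k(1-(h_k)_-)\phi_k$, plus a nonnegative remainder of mass at most $\bar\eta_kw_k$, where $\bar\eta_k=w_3/w_k+2\chi_j$. Since $w_k(1+\bar\eta_k)\le1$, we may generate this contribution as follows. With probability $w_k$, draw from $\phi_k$ and delete the point with probability $(h_k)_-$. Otherwise, draw from the remainder or contribute nothing.

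Put $\xi_k=c_1\epsilon_j\sqrt{w_2/w_k}$, so that $\xi_k^2w_kN_j\ge c_1^2C_08^jn/16$. By Chebyshev's inequality, except with probability $C/(\xi_k^2w_kN_j)$, there are $(1\pm\xi_k)w_kN_j$ Gaussian draws and at most $(\bar\eta_k+\xi_k\sqrt{\bar\eta_k})w_kN_j$ others. The cluster then has the form in Lemma 3.3, with
$$\xi=\xi_k+\chi_j,\qquad\eta_k\le1-\gamma/2,\qquad\eta_k\le C(\bar\eta_k+\xi_k^2)\le C\delta_jw_2/w_k.\tag{1}$$
In particular, $|\log(\hat w_k/w_k)|\le C\delta_j$.

We claim that $\hat\Sigma$ has relative error at most $\min(C\delta_j,c)$. In case (i), assume for now that $w_3$ is below a small constant. The larger cluster has $w_k\ge1/5$, so its empirical quartiles give relative error $C(w_3+\chi_j+\xi_k)$, which suffices.

In case (ii), the larger cluster is cluster 1. Its pair differences satisfy Lemma 3.5 with $\chi=C\chi_j$ and $\eta=C(w_3+\chi_j^2+w_2\epsilon_j^2)$, because the $\chi^2$-divergence tensorises and does not increase under maps. As $\eta+\chi\le Cw_2\delta_j$, the relative error is at most
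$$C\Big(\eta\log\frac1\eta+\chi\Big)+c_1\big(\epsilon_j+\sqrt{\delta_j\epsilon_j}\big)\le\min(C\delta_j,c).$$

Now apply Lemma 3.3 and (1), with $\tau=0$ in case (i) and $\tau\le C\delta_j$ in case (ii):
$$\|\hat\mu_k-\mu_k\|_\Sigma\le\begin{cases}C\big(w_3/w_k+\epsilon_j\sqrt{w_2/w_k}\big)&\text{in (i)},\\ C\delta_j\sqrt{w_2/w_k}&\text{in (ii)}.\end{cases}\tag{2}$$
By Lemma 3.4, the next rule is $C\delta_je^{-\lambda/50}$-good. This is at most $\chi_{j-1}$, since $\delta_j\le4\delta_{j-1}$ and $\lambda\ge C_0\ell$. The induction is complete, and round $j=0$ gives the stated bounds.

It remains to treat case (i) with $w_3$ above the small constant. The first round satisfies (2) regardless of $\hat\Sigma$, so Step 4 guarantees error $O(1)=O(w_3/w_k)$. For smaller $w_3$, (2) shows that Step 4 keeps the last estimates.

The calls to COV fail with total probability at most $(J+2)L^{-2}$. The other failure probabilities in Step 3 decay geometrically in $j$. For large $C_0$, the total over all steps is below $0.1$. ∎

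## 4 Sensitivity

The sensitivity bound in [1] has a term proportional to $|w_1'-w_1|/w_2$ when the input weight is $w_1'$. Here, a very crude input is enough.

**Proposition 4.1.** Fix $A\ge1$. Theorem 3.1 holds, with constants that also depend on $A$, for every input $w_1'$ such that $w_2^A\le(1-w_1')/2\le w_2^{1/A}$.

*Proof.* The input is used only through $\log(2/(1-w_1'))$, in the radius $r$ of Appendix B. This quantity is within a factor $A$ of $\ell$, which is all that the proof there uses. ∎

## 5 Statistical and Computational Limits

The results of this section are proved in Appendix F.

**Proposition 5.1.** Let $\Sigma=I$, $\lambda\ge1$ and $n\ge C$, and let the weights be known. For each $k$, every estimator has, on some instance and with probability at least $1/2$, an error in $\mu_k$ of at least
$$c\min\big\{1,\ w_3/w_k+\sqrt{n/(mw_k)}\big\}.$$
For $\mu_2$, the same holds with $c\min\{1,\sqrt{n/(mw_2^2e^\lambda)}\}$. If $w_3\ge w_2$ were allowed, no finite error bound would be possible.

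Thus the errors in Theorem 3.1(i) and the term $n/(w_2\epsilon^2)$ are optimal. So is the order of the separation: for $\lambda\le\ell/2$, that term must grow by a factor of order $w_2^{-1/2}$.

For the other terms, we use the low-degree framework [13]. For a distribution $P_0$ and a random alternative $P_v$, call the testing problem *$D$-hard* if
$$\mathbb E_v\mathbb E_{P_v^{\otimes m}}f\le2\big(\mathbb E_{P_0^{\otimes m}}f^2\big)^{1/2}$$
for every polynomial $f$ of degree at most $D$. For polylogarithmic $D$, this is standard evidence of hardness, although it does not exclude all efficient algorithms. Our instances follow the hidden-direction method of [14]. Closely related bounds appear in [9, 15, 16].

**Theorem 5.2.** The following problems are $D$-hard.

(a) Testing $N(0,I)$ against a spherical instance with parameters $w_2,\lambda$ and $w_3=0$, if $\lambda\le c\sqrt{n/D}$ and $m\le cn/(w_2^2\lambda^2D)$.

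(b) Testing $N(0,I)$ against a non-spherical instance with parameters $w_2\le1/10$, $\lambda$ and $w_3=w_2/2$, if $\bar\lambda:=\min(\lambda,1/w_2)\le c\sqrt{n/D}$ and $m\le cn^2/(w_2^2\bar\lambda^4D^2)$.

(c) Testing between two instances with $w_3=\epsilon w_2$ and separation $\lambda+O(1)$, whose second means differ by $\Theta(K\epsilon)$. Here $K\ge1$, $K^2\epsilon\le1/4$, $K^2/w_2\le c\sqrt{n/D}$ and $m\le cw_2^2n^2/(K^8\epsilon^2D^2)$.

An estimator with the guarantees of Theorem 3.1 for $\gamma\le1/2$ solves (a) and (b) with $O(1/w_2)$ further samples. It solves (c) for $K=C\log(1/(w_2\epsilon))$.

Take $D$ polylogarithmic. If the condition on $K^2/w_2$ fails, then $w_2^2n^2/\epsilon^2$ is dominated by $n/(w_2\epsilon^2)$ up to logarithms. If only $K^2\epsilon\le1/4$ fails, then (b) supplies that term. Hence both sample sizes are matched up to logarithmic factors, except when $\lambda$ is within such a factor of $\sqrt n$.

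## 6 Discussion

The separation $\sqrt n$ of [1] marks, up to logarithms, the point where the cost of finding the direction between the means disappears. Below it, estimation remains possible in polynomial time down to $\lambda\asymp\log(1/w_2)$.

Several points are left open. Part (ii) assumes that $w_2$ is below a constant, depends polylogarithmically on $\kappa$, and has the extra error term $w_3\log(1/w_3)$. We do not claim that its bound for $\mu_1$ is optimal. Our proofs also use the independence of the samples, so they do not cover noise chosen after the whole data set has been seen.

## References

1. J. Xu, J. Marecek. Parameter estimation in Gaussian mixture models with malicious noise, without balanced mixing coefficients. arXiv:1711.08082.
2. D. Dmitriev, R.-D. Buhai, S. Tiegel, A. Wolters, G. Novikov, A. Sanyal, D. Steurer, F. Yang. Robust mixture learning when outliers overwhelm small groups. arXiv:2407.15792.
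3. H. Jia, S. Vempala. Robustly clustering a mixture of Gaussians. arXiv:1911.11838.
4. P. Anderson, M. Bafna, R.-D. Buhai, P. Kothari, D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.
5. A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. arXiv:2012.02119.
6. A. Liu, A. Moitra. Learning GMMs with nearly optimal robustness guarantees. arXiv:2104.09665.
7. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. SODA 2018.
8. I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination. NeurIPS 2023.
9. I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203.
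10. G. Celeux, J. Diebolt. The SEM algorithm. Computational Statistics Quarterly, 1985.
11. O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS 2017.
12. J. Kwon, C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. COLT 2020.
13. D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
14. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
15. C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
16. D. Davis, M. Díaz, K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
17. M. Rudelson. Random vectors in the isotropic position. J. Funct. Anal., 1999.
18. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
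19. I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS 2020.
20. M. Jaggi. Revisiting Frank–Wolfe. ICML 2013.
21. Y. Cheng, I. Diakonikolas, R. Ge, D. Woodruff. Faster algorithms for high-dimensional robust covariance estimation. COLT 2019.
22. K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
23. J. Acharya, A. Jain, G. Kamath, A. T. Suresh, H. Zhang. Robust estimation for random graphs. COLT 2022.
24. M. Ndaoud. Sharp optimal recovery in the two-component Gaussian mixture model. arXiv:1812.08078.

## Appendix A. Tools and the Clipping Algorithm

Besides textbook concentration, hypercontractivity, symmetrisation and contraction inequalities, we use three results. Below, $\zeta_i$ are independent random signs.

**(F1)** [17] Let $y_1,\dots,y_N$ be independent vectors in a Hilbert space. Put $a=\|\sum\mathbb E\,y_i\otimes y_i\|$ and $b=\log(2N)\,\mathbb E\max_i\|y_i\|^2$. Then
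$$\mathbb E\Big\|\sum(y_i\otimes y_i-\mathbb E\,y_i\otimes y_i)\Big\|\le2\,\mathbb E\Big\|\sum\zeta_i\,y_i\otimes y_i\Big\|\le C(\sqrt{ab}+b).$$

**(F2)** [18] Let $Y$ be a sum of independent $n\times n$ matrices with $0\preceq Y_i\preceq bI$. With probability $1-2ne^{-t}$,
$$\tfrac12\mathbb EY-btI\preceq Y\preceq2\,\mathbb EY+btI.$$
This is the matrix Laplace transform bound at parameters $\pm1/b$.

**(F3)** [19, Theorem 1.3] A finite set is *$(\alpha,\varrho)$-stable* about $z$, where $\varrho\ge\alpha$, if every subset omitting at most an $\alpha$ fraction has mean within $\varrho$ of $z$, and second moment about $z$ within $\varrho^2/\alpha$ of the identity. Given $\eta$ and an $\eta$-corrupted version of a $(C\eta,\varrho)$-stable set, a polynomial-time algorithm estimates $z$ to error $O(\varrho)$.

Let $\mathcal M_d=\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le d\}$ and $\|A\|_{(d)}=\max_{M\in\mathcal M_d}\langle M,A\rangle$. For $A\succeq0$, this is the sum of the $d$ largest eigenvalues.

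**Lemma A.1.** Let $z_1,\dots,z_N$ be independent $N(0,\Sigma)$ with $\Sigma\preceq2I$, and let $n\le s\le N$. With probability $1-Ce^{-s}$:

(a) $\|\sum_{i\in F}z_iz_i^T\|_{(d)}\le Cs(d+\log(eN/s))$ for all $d\ge1$ and $|F|\le s$;

(b) the empirical mean, second moment and halfspace frequencies are within $C\sqrt{s/N}$ of their expectations;

(c) if $d\ge\log(eN/s)$, then for each $M\in\mathcal M_d$, fewer than $s$ indices have $z_i^TMz_i>Cd$.

*Proof.* For an $s\times n$ standard Gaussian matrix $G$, the function $\|G^TG\|_{(d)}^{1/2}=\max_M\|GM^{1/2}\|_F$ is 1-Lipschitz. Its mean is at most $\sqrt d(\sqrt n+\sqrt s)$. Gaussian concentration and a union bound over $F$ and $d$ give (a). Part (b) is standard. Part (c) follows by applying (a) to $s$ offending indices. ∎

The next routine combines the multi-direction filtering of [7] with a truncated dual objective, as in [19].

**Lemma A.2 (CLIP).** Given $y_1,\dots,y_N$, an integer $d\ge1$ and $T>0$, one can compute in polynomial time a matrix $M\in\mathcal M_d$, weights $a_i\in[0,1]$ and a subspace $V$ of dimension $\min(d,n)$ such that:

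(a) $a_i=1$ unless $y_i^TMy_i>T$ or $y_i^T(I/n)y_i>T$;

(b) for every index set $F$ and unit vector $u\perp V$,
$$d\sum_ia_i\langle u,y_i\rangle^2\le\Big\|\sum_{i\in F}y_iy_i^T\Big\|_{(d)}+(2|F^c|+1)T.$$

*Proof.* Give weight 0 to points with $\|y_i\|^2>nT$. Let $\psi'$ equal 1 on $[0,T]$, decrease linearly to 0 at $2T$, and vanish afterwards. Over the remaining points, maximise the concave function $\sum\psi(y_i^TMy_i)$ on $\mathcal M_d$. Its curvature constant is at most $Nn^2T$. So $O(Nn^2)$ Frank–Wolfe steps find an $M$ with duality gap at most $T$ [20, Theorem 2].

Put $a_i=\psi'(y_i^TMy_i)$. The gradient is $S=\sum a_iy_iy_i^T$, and the gap bound reads
$$\|S\|_{(d)}\le\langle M,S\rangle+T\le\sum_i\min(y_i^TMy_i,2T)+T.$$
Take $V$ to be the top eigenspace of $S$. ∎

## Appendix B. Proof of Lemma 3.2

**SPLIT.** Put $r=C'\sqrt{\log(2/(1-w_1))}$, which is of order $\sqrt\ell$. The constant $C'$ is large in terms of $c_1$ and $\gamma$, and $C_1$ is chosen after it.

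1. On $N$ pair differences, run CLIP with $T=Cd$ for $d=1,2,4,\dots$, up to the first $d\ge n$. This gives subspaces $V_d$, the last of which is $\mathbb R^n$.
2. Project $N$ new pair differences onto each $V_d$ and normalise them. These are the candidate directions.
3. Take $N$ new samples. Search over candidates $v$ and over projections $b_1,b_2$ of samples onto $v$ with $|b_1-b_2|\ge8r$. Maximise the smaller of the numbers of projected samples in $[b_1-2r,b_1+2r]$ and $[b_2-2r,b_2+2r]$. Return the hyperplane $\langle v,x\rangle=(b_1+b_2)/2$.

Let $\Delta=(\mu_2-\mu_1)/\sqrt2$, so that $c\lambda\le\|\Delta\|^2\le\lambda$.

*Some subspace captures $\Delta$.* Assume (b), and take $d\in[\lambda,2\lambda)$. We claim that $\|\Pi_{V_d}\Delta\|^2\ge\|\Delta\|^2/2$, where $V_d=\mathbb R^n$ if $d\ge n$.

A pair without noise has difference $z_i$ or $\pm\Delta+z_i$, with $z_i\sim N(0,\Sigma)$. Call it a *cross pair* in the second case. Attach independent vectors $z_i$ to the remaining pairs too. Let $F$ index the pairs with both points from the first component. With probability $0.999$, $|F^c|\le5w_2N$ and there are at least $0.6w_2N$ cross pairs.

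Apply Lemma A.1(a,c) with $s=\lceil w_2N/100\rceil$. Fewer than $2s$ pairs without noise have $a_i<1$, and any $6w_2N$ indices satisfy $\|\sum z_iz_i^T\|\le Cw_2N\ell$. For a unit $u\perp V_d$, use $(a+b)^2\ge a^2/2-b^2$ on the cross pairs, and Lemma A.1(b) with $s=Cn$. This gives
$$\frac1N\sum_ia_i\langle u,y_i\rangle^2\ge\sigma^2(1-\tau)-C\sqrt{n/N}-Cw_2\ell+\frac{w_2}4\langle u,\Delta\rangle^2.$$
By Lemma A.2(b), the left side is at most $\sigma^2(1+\tau)+C\sqrt{n/N}+Cw_2$. Hence
$$\langle u,\Delta\rangle^2\le C\ell+C(\tau+\sqrt{n/N})/w_2\le\|\Delta\|^2/2,$$
which proves the claim.

*Some candidate separates the means.* Let $V=V_d$ under (b), and $V=\mathbb R^n$ under (a). Put $\Delta'=\Pi_V\Delta$. With probability $0.995$, Step 2 sees a cross pair $\pm\Delta+z$ with $|\langle z,\Delta'\rangle|\le C\|\Delta'\|$ and $\|\Pi_Vz\|\le C\sqrt{\dim V}$. Its direction $v$ satisfies
$$|\langle v,\mu_2-\mu_1\rangle|\ge\frac{c\lambda}{\sqrt{\lambda+\dim V}}\ge10r.$$

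*The search succeeds.* With probability $0.995$, each Gaussian contributes at least $(1-\gamma/4)w_2N$ points to Step 3, and the noise at most $(1-3\gamma/4)w_2N$. By Lemma A.1(a) with $d=1$, in every direction at most $\gamma w_2N/5$ Gaussian points lie farther than $r$ from their own projected mean.

The separating candidate therefore scores at least $(1-0.45\gamma)w_2N$. An interval whose centre is farther than $3r$ from both projected means holds at most $(1-0.55\gamma)w_2N$ points. So the chosen $b_1,b_2$ are within $3r$ of different projected means. The hyperplane separates the means and is at distance at least $r$ from each.

Each Gaussian crosses the hyperplane with probability at most $e^{-r^2/4}\le(c_1w_2/4)^2w_2$. Take $h_k=\pi_k-1$, and let $\rho_k$ be the part of the other Gaussian that crosses. ∎

## Appendix C. Proof of Lemma 3.3

**MEAN.** Let $N'$ be the number of input points and $d=\lceil C'+\log N'\rceil$, for a large constant $C'$. Start with the coordinatewise median $\nu$ and $\rho=C\sqrt n+\sqrt d$. Repeat the following $C\log N'$ times.

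1. Run CLIP on $y_i=x_i-\nu$, with $T=C\rho^2$.
2. On $V^\perp$, replace $\nu$ by the $a$-weighted mean of the points.
3. On $V$, compute the median along each vector of a $1/2$-net of the unit sphere. Replace $\nu$ by the point that minimises the largest discrepancy from these medians.
4. Replace $\rho$ by $\max(0.9\rho,\sqrt d)$.

The net has $2^{O(d)}=\mathrm{poly}(N)$ points, and Step 3 is a linear program.

Write the Gaussian points as $\mu+z_i$, for $i\in G$, and let $O$ index the added points. Apply Lemma A.1 with $s=\lceil\xi^2N\rceil$. By Cauchy–Schwarz, $\|\mathbb E\,q\,zz^T\|\le C\xi$. Hence, by sub-Gaussian concentration, the deleted points number at most $2\xi N$ and satisfy $\|\sum z_iz_i^T\|\le C\xi N$. These events hold with the stated probability, and the rest of the proof is deterministic.

Since $\eta+C\xi\le1-\gamma/4$, Lemma A.1(b) shows that every directional median is within $C(\eta+\xi)$ of the projected mean. So initially $\|\mu-\nu\|\le\rho$, and Step 3 always has error $C(\eta+\xi)$ on $V$.

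Consider a round in which $b=\mu-\nu$ has norm at most $\rho$. Give deleted points weight 0. By Lemma A.1(c), CLIP lowers the weight of fewer than $2s$ Gaussian points. Using Lemma A.1(a), and then Cauchy–Schwarz, each of
$$\sum_G(1-a_i),\qquad\Big\|\sum_G(1-a_i)z_iz_i^T\Big\|,\qquad\Big\|\sum_G(1-a_i)z_i\Big\|$$
is at most $C\xi N$. It follows that $\|\sum_Ga_iz_i\|\le C\xi N$ and, for every unit $u$,
$$\sum_Ga_i\langle u,y_i\rangle^2\ge N\big(\sigma^2(1-\tau)-C\xi\big).$$
Also, $\|\sum_Gy_iy_i^T\|_{(d)}\le dN(\sigma^2(1+\tau)+C\xi)+2N\|b\|^2$. Subtracting the lower bound in Lemma A.2(b) gives, for unit $u\perp V$,
$$\sum_Oa_i\langle u,y_i\rangle^2\le CN\Big(\tau+\xi+\frac{\|b\|^2}d+(\eta+\xi)\frac{\rho^2}d\Big).\tag{3}$$

The error of the weighted mean is
$$\frac{\sum_Ga_iz_i+\sum_Oa_iy_i-(\sum_Oa_i)\,b}{\sum_ia_i}.$$
The denominator is at least $N/2$, and $\sum_Oa_i\le\sum_Ga_i$. Cauchy–Schwarz and (3) therefore bound the new error by
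$$\|b'\|\le\Big(\frac12+\frac C{\sqrt d}\Big)\|b\|+C\sqrt{\eta\tau}+C(\eta+\xi)\frac\rho{\sqrt d}.$$
For large $C'$, this is at most $0.9\rho$, so $\|b\|\le\rho$ persists. After $O(\log n)$ rounds, $\rho=\sqrt d$. From then on, $\|b'\|\le\frac34\|b\|+C(\eta+\sqrt{\eta\tau}+\xi)$, and $O(\log N)$ further rounds finish the proof. ∎

## Appendix D. Proof of Lemma 3.4

Use coordinates in which $\Sigma=I$. Let $t$ be the relative error of $\hat\Sigma$. Let $\pi_k^*$ be the true posterior, and let $f,\hat f$ be the true and estimated log-odds, which are affine. Since $\pi_k^*(w_1\phi_1+w_2\phi_2)=w_k\phi_k$, we may take $\rho_k=0$ and $h_k=\pi_k/\pi_k^*-1$.

The logarithm of the derivative of the logistic function is 1-Lipschitz. Therefore
$$|h_k|\le|\hat f-f|\,e^{|\hat f-f|}(1-\pi_k^*).$$
The gradient of $\hat f-f$ has norm at most $C(\beta+t\sqrt\lambda)$, and its value at $\mu_k$ is at most $C(\beta+t\sqrt\lambda)\sqrt\lambda$ in absolute value. So under $\phi_k$, for a standard normal $g$,
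$$|\hat f-f|\le\min(C\beta,1/400)\,(\lambda+g^2).$$
Moreover,
$$\mathbb E_{\phi_k}(1-\pi_k^*)^4\le\mathbb E_{\phi_k}\sqrt{\frac{w_{3-k}\phi_{3-k}}{w_k\phi_k}}\le w_2^{-1/2}e^{-\lambda/8}.$$
Hölder's inequality gives $\|h_k\|_2\le C\beta\lambda e^{\lambda/400}w_2^{-1/8}e^{-\lambda/32}\le\beta e^{-\lambda/50}$. ∎

## Appendix E. Proof of Lemma 3.5

A sample size of about $\eta^2n^2$ for constant accuracy is obtained in [9], against a stronger adversary and with an extra small power of $n$. We need higher accuracy and tolerance of the distortion $h$, so we give a direct proof. It borrows iterated whitening from [21], dimension halving from [22], and deletion by eigenvectors from [23]. Gram matrices with deleted diagonal are used for clustering in [24].

In the following claim, $N$ is the size of one batch.

**Claim E.1.** Let $\Sigma\preceq I$ and $\|I-\Sigma\|\le t$. Put $B=nL^2$ and $\theta=B/\sqrt N$. Suppose that $B/N\le\eta\le c$ and
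$$\tau_0(\eta,\chi):=\eta\log\tfrac1\eta+\chi+L^6\big(\sqrt{n/N}+\sqrt{(\eta+\chi)\theta}\big)\le c.$$
Given $\eta$, $\chi$ and $O(L)$ batches, one can compute $S$ such that $\|S-\Sigma\|\le C(\sqrt{\eta t}+\tau_0)$ with probability $1-CL^{-5}$.

*The claim implies the lemma.* Suppose that $\Sigma\preceq\Sigma_j\preceq(1+t_j)\Sigma$. Whiten by $\Sigma_j$ and apply the claim with $t=\min(t_j,1)$. Let $b$ be its error bound, and take $S+bI$ as $\Sigma_{j+1}$ in these coordinates. The invariant then holds with $t_{j+1}=2b(1+t_j)\le t_j/2+C\tau_0$. After $O(L)$ rounds, $t_j\le C\tau_0$.

We avoid knowing $\eta,\chi$ by Lepski's method. For each dyadic $\tau'$ between $1/N$ and a small constant, run the procedure with the largest $\eta',\chi'\le c$ such that $\tau_0(\eta',0),\tau_0(0,\chi')\le\tau'$. Skip runs that are undefined. For every $\tau'\ge\tau_0(\eta,\chi)$, the result is within $C\tau'$ of $\Sigma$ in the metric $\|\log(A^{-1/2}A'A^{-1/2})\|$. Return the result for the least $\tau'$ that is within $2C\tau''$ of the result for every $\tau''\ge\tau'$. By the triangle inequality, its error is $O(\tau_0)$. There are $O(L^2)$ calls to the claim and $O(L^3)$ batches, which gives the lemma.

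### E.1 The claim for $\theta<1$

Couple the sample with independent $g_i\sim\nu$. Except with probability $e^{-c\eta N}$, at most $2\eta N$ points differ. Put $\Sigma_\nu=\mathbb E\,gg^T$ and $Z_i=(g_ig_i^T-\Sigma_\nu)/\sqrt2$, viewed as vectors in the space of symmetric matrices.

For $h=0$, the covariance operator of $Z_i$ is $A\mapsto\Sigma A\Sigma$. Cauchy–Schwarz against $h$ therefore shows that:

- $\|\Sigma_\nu-\Sigma\|_F\le C\chi$, and the covariance $\Gamma$ of $Z_i$ is within $2t+C\chi$ of the identity;
- $\Pr(|\langle A,Z_i\rangle|>r)\le Ce^{-cr}$ whenever $\|A\|_F=1$, and $\mathbb E\max_i\|g_i\|^4\le Cn^2L^2$.

Take $r=C\log(1/\eta)$, and let $\bar Z$ be the average of the $Z_i$. Each of
$$\Big\|\frac1N\sum Z_i\otimes Z_i-\Gamma\Big\|,\qquad\|\bar Z\|_F^2,\qquad\sup_{\|A\|_F=1}\Big|\frac1N\sum\min(\langle A,Z_i\rangle^2,r^2)-\mathbb E\min(\langle A,Z\rangle^2,r^2)\Big|$$
has expectation at most $C\theta$. This uses (F1) for the first quantity and contraction for the third. By Markov's inequality, we may assume that each is at most $L^5\theta$. Subtracting gives $\frac1N\sum(\langle A,Z_i\rangle^2-r^2)_+\le\eta+2L^5\theta$ for all unit $A$.

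Hence every set $F$ with $|F|\le C\eta N$ satisfies
$$\Big\|\frac1N\sum_FZ_i\otimes Z_i\Big\|\le H:=C\big(\eta\log^2\tfrac1\eta+L^5\theta\big),\qquad\Big\|\frac1N\sum_FZ_i\Big\|_F\le C\sqrt{\eta H}.$$
So the $Z_i$ are $(C\eta,C\sqrt{\eta(t+\chi+H)})$-stable about $\bar Z$. Applying (F3) to the points $x_ix_i^T/\sqrt2$ estimates $\frac1N\sum g_ig_i^T$ to Frobenius error $C(\sqrt{\eta t}+\tau_0)$. By (F1) and Markov's inequality, this average is within $CL^6\sqrt{n/N}$ of $\Sigma_\nu$ in operator norm. ∎

### E.2 The claim for $\theta\ge1$

**Lemma E.2.** Let $k$ be a symmetric kernel with integral operator $\mathcal K$, and let $x_1,\dots,x_N$ be independent and identically distributed. Let $K_{ij}=k(x_i,x_j)$ for $i\ne j$, and $K_{ii}=0$. Then
$$\mathbb E\|K\|\le CN\|\mathcal K\|+C\sqrt{W\log(2N)},$$
where $W=N\,\mathbb E\max_i\|k(x_i,\cdot)\|_2^2+\mathbb E\max_j\sum_{i\ne j}k(x_i,x_j)^2$.

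*Proof.* The matrix $K$ is four times the average of its blocks $K_{F,F^c}$ over all subsets $F$. Given the points in $F$, the columns of a block are independent. Their second moment is the Gram matrix of the functions $k(x_i,\cdot)$, $i\in F$. Apply (F1) to the columns, and then to these functions, whose second moment is $\mathcal K^2$. ∎

**Setting.** Replace every sample with $\|x\|^2>nL$ by 0, and keep the name $R$ for the resulting law. Replace $\eta$ by $2(\eta+\chi)$. Then $B/N\le\eta$ and $\eta\theta\le1$, and it suffices to reach error $CL^5\sqrt{\eta\theta}$. Couple each $x_i$ with $g_i\sim N(0,\Sigma)$ so that $\Pr(x_i\ne g_i)\le\eta$. Call $i$ *clean* if $x_i=g_i$.

Say that $x$ and $y$ *collide*, written $x\sim y$, if $\langle x,y\rangle^2>B$. Define
$$\mathcal T=\{x:R\{y:y\sim x\}\le L/N\},\qquad\mathcal S=\{x\in\mathcal T:R\{y\in\mathcal T:y\sim x\}\le1/(n\sqrt N)\}.$$
A Gaussian point collides with any fixed $y$ of squared norm at most $nL$ with probability at most $2e^{-L/2}$. By Markov's inequality and a union bound, we may assume that all clean points lie in $\mathcal S$ and collide with no other sample. We may also assume that each batch has at most $2\eta N$ unclean points.

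**Step 1: observed collisions control the complement of $\mathcal S$.** Fix a region $\Omega$, and write $\mathbf M[f]=\mathbb E_R[f(x)1_\Omega(x)xx^T]$. Draw two batches $(x_i)$ and $(x_j')$. Let $\mathcal E$ be the set of points that collide with some $x_j'$, and let $\hat A=\frac1N\sum_{x_i\in\mathcal E\cap\Omega}x_ix_i^T$. We show that, except with probability $Ce^{-L/2}$,
$$\mathbf M[1_{\mathcal S^c}]\preceq C\theta\,(\hat A+\eta I).\tag{4}$$

Put $\deg(x)=1_{\mathcal T}(x)\,\#\{j:x_j'\in\mathcal T,\ x_j'\sim x\}$. The matrix $\mathbf M[\deg]$ is a sum over $j$ of independent positive semidefinite matrices of norm at most $B/N$. Its expectation dominates $(\sqrt N/n)\mathbf M[1_{\mathcal T\setminus\mathcal S}]$. So (F2) gives
$$\mathbf M[1_{\mathcal T\setminus\mathcal S}]\preceq\frac{2n}{\sqrt N}\big(\mathbf M[\deg]+L\eta I\big).$$
For a fixed $x$, the event that $\deg(x)>3L$ or $x\notin\mathcal T\cup\mathcal E$ has probability at most $2e^{-L}$. By Markov's inequality, we may assume that such $x$ have $R$-mass at most $e^{-L/2}$. Thus
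$$\mathbf M[\deg]\preceq3L\,\mathbf M[1_{\mathcal E}]+\eta I,\qquad\mathbf M[1_{\mathcal T^c}]\preceq\mathbf M[1_{\mathcal E}]+\eta I.$$
Finally, $\mathbf M[1_{\mathcal E}]\preceq2\hat A+2\eta I$ by (F2). Together, these bounds give (4).

**Step 2: choosing $\Omega$.** Start with $V_0=\mathbb R^n$. While $V_j\ne0$, apply Step 1 with fresh batches to
$$\Omega_j=\{x:\|\Pi_{V_i}x\|^2\le L\dim V_i\text{ for all }i\le j\}.$$
Let $V_{j+1}$ be spanned by the top $\lfloor\dim V_j/2\rfloor$ eigenvectors of $\hat A$ compressed to $V_j$.

Only unclean points contribute to $\hat A$, so this compression has trace at most $2\eta L\dim V_j$. Its norm on $V_j\ominus V_{j+1}$ is therefore at most $4\eta L$. Let $\Omega$ be the last region. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence (4) yields
$$\big\|\mathbb E_R[1_{\Omega\setminus\mathcal S}\,xx^T]\big\|\le CL^2\eta\theta.\tag{5}$$

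**Step 3: filtering.** Draw a final batch, and let $F$ index its points in $\Omega$. Except with probability $NLe^{-L/4}$, this includes all clean points. Put $K_{ij}=\min(\langle x_i,x_j\rangle^2,B)$ for $i\ne j$, $K_{ii}=0$, and $\Lambda=L^6N\theta$.

While some zero-sum unit vector $u$ supported on $F$ has $|u^TKu|>10\Lambda$, take a maximiser and delete one index from $F$, choosing $i$ with probability $u_i^2$. Then output $S=\frac1N\sum_Fx_ix_i^T$.

To analyse the filter, apply Lemma E.2 to the $g_i$ and the kernel $\langle xx^T-\Sigma,yy^T-\Sigma\rangle$. Its operator has norm at most 2, and $W\le CNn^2L^4$ by hypercontractivity. The resulting matrix has expected norm at most $CLN\theta$. For zero-sum $u$ supported on clean indices, its quadratic form differs from $u^TKu$ by
$$\sum_iu_i^2\big(2g_i^T\Sigma g_i-\operatorname{tr}\Sigma^2\big)=O(nL)\|u\|^2.$$
So with probability $1-CL^{-5}$, all such $u$ satisfy $|u^TKu|\le\Lambda\|u\|^2$.

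Let $u$ be a maximiser, and let $u'$ be its projection onto the zero-sum vectors on the clean part of $F$. Then $|u^TKu|\le\Lambda+2|u^TKu|\,\|u-u'\|$, so $\|u-u'\|\ge0.45$. While clean indices form a majority of $F$, we have $\|u-u'\|^2\le2\sum_{\text{unclean}}u_i^2$. Each deletion thus removes an unclean point with probability at least $0.1$. Except with probability $e^{-c\eta N}$, the filter stops within $50\eta N$ deletions.

Let $F_c$ be the surviving clean indices. By Lemma A.1, $\frac1N\sum_{F_c}x_ix_i^T$ is within $C\sqrt\eta$ of $\Sigma$. By (5) and (F2), the survivors outside $\mathcal S$ contribute at most $CL^2\eta\theta$ to $S$. It remains to bound the contribution of the set $F_b$ of unclean survivors in $\mathcal S$.

**Step 4: the survivors in $\mathcal S$.** Let $\mathcal K_0$ and $\mathcal K$ be the operators on $L^2(R)$ with kernels $\langle x,y\rangle^2$ and $k(x,y)=\min(\langle x,y\rangle^2,B)$, both set to zero outside $\mathcal S\times\mathcal S$. Their difference has a nonnegative kernel with row integrals at most $n^2L^2/(n\sqrt N)=\theta$. So its norm is at most $\theta$. For a unit vector $v$, put $f_v(x)=1_{\mathcal S}(x)\langle x,v\rangle^2$. Every $\varphi\in L^2(R)$ then satisfies
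$$\langle\varphi,f_v\rangle^2\le\|\mathbb E[\varphi1_{\mathcal S}xx^T]\|_F^2=\langle\varphi,\mathcal K_0\varphi\rangle\le\langle\varphi,(\mathcal K+\theta)\varphi\rangle.\tag{6}$$
In particular, $\mathcal K\succeq-\theta$.

Let $(\beta_l,\varphi_l)$ be the eigenpairs of $\mathcal K$ with $\beta_l>\theta$, and let $\Phi(x)=(\sqrt{\beta_l}\varphi_l(x))_l$. Bessel's inequality for $k(x,\cdot)$ gives $\|\Phi(x)\|^2\le B^2/\theta=N\theta$. Write $f_v=\langle c_v,\Phi\rangle+r_v$, with $r_v$ orthogonal to all $\varphi_l$. Using (6) with $\varphi=\sum_lc_{v,l}\varphi_l/\sqrt{\beta_l}$, and then with $\varphi=r_v$, gives
$$\|c_v\|^2\le2,\qquad\|r_v\|_2^2\le2\theta.$$

The kernel $k'(x,y)=k(x,y)-\langle\Phi(x),\Phi(y)\rangle$ has operator norm at most $\theta$. It also satisfies $\|k'(x,\cdot)\|_2\le B$ and $|k'|\le2N\theta$. By the scalar case of (F2), its parameter $W$ is at most $CLN^2\theta^2$. By Lemma E.2, its matrix $K'$ has norm at most $\Lambda$ with probability $1-CL^{-5}$.

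Take $u=1_{F_b}-(|F_b|/|F_c|)1_{F_c}$. This vector sums to zero, and $\|u\|^2\le4\eta N$. Since the filter has stopped,
$$\Big\|\sum u_i\Phi(x_i)\Big\|^2=u^TKu-u^TK'u+\sum u_i^2\|\Phi(x_i)\|^2\le48\Lambda\eta N.\tag{7}$$

For the remainders, put $b_i=4\eta$ for clean $i$, and $b_i=1$ otherwise. Then $|u_i|\le b_i$, $\mathbb Eb\le5\eta$ and $\mathbb Eb^2\le2\eta$. Symmetrisation and contraction give
$$\mathbb E\sup_v\sum b_i|r_v(x_i)|\le2N\sqrt{\eta\theta}+C\,\mathbb E\Big\|\sum\zeta_ib_i\Phi(x_i)\Big\|+C\,\mathbb E\Big\|\sum\zeta_ib_i1_{\mathcal S}(x_i)x_ix_i^T\Big\|.\tag{8}$$
The first expectation on the right is at most $N\sqrt{2\eta\theta}$. By (F1), the second is at most $C(\sqrt{NaB}+B)$, where $a=\|\mathbb E[b1_{\mathcal S}xx^T]\|$. Applying (6) to $\varphi=\mathbb E[b\mid x]$ gives $a^2\le25B\eta^2+2\eta\theta$, and hence $aB/N\le C\eta\theta$. So (8) is at most $CN\sqrt{\eta\theta}$.

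By (7), (8) and Markov's inequality, with probability $1-CL^{-5}$,
$$\Big\|\sum u_ix_ix_i^T\Big\|=\sup_v\Big|\sum u_if_v(x_i)\Big|\le CL^5N\sqrt{\eta\theta}.$$
The clean part of this sum has norm $O(\eta N)$. Thus $F_b$ contributes at most $CL^5\sqrt{\eta\theta}$ to $S$. ∎

## Appendix F. Proofs of Proposition 5.1 and Theorem 5.2

**Proof of Proposition 5.1.** Move $\mu_k$ on the sphere of radius $\sqrt\lambda$ about the other mean. If $\|\mu_k-\mu_k'\|\le w_3/w_k$, then $w_k(\phi_k'-\phi_k)_+$ and $w_k(\phi_k-\phi_k')_+$ have equal mass, which is at most $w_3$. Including them in the respective noise terms makes the two instances identically distributed.

For a common $Q$, convexity bounds the Kullback–Leibler divergence between the instances by $w_k\|\mu_k-\mu_k'\|^2/2$. For $k=2$, it is also at most
$$\frac{w_2^2}{w_1}\int\frac{(\phi_2-\phi_2')^2}{\phi_1}=\frac{2w_2^2e^\lambda}{w_1}\big(1-e^{-\|\mu_2-\mu_2'\|^2/2}\big)\le3w_2^2e^\lambda\|\mu_2-\mu_2'\|^2.$$
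Fano's inequality, applied to a packing of $e^{cn}$ points in a spherical cap, gives both sampling bounds. If $w_3\ge w_2$, the noise can contain a translated copy of the second component at any distance. ∎

**Proof of Theorem 5.2.** Let $P_v$ have law $A$ along a uniformly random unit vector $v$, and be standard Gaussian on $v^\perp$. Let $\alpha_j=\mathbb E_AH_j$, for the orthonormal Hermite polynomials $H_j$. The squared norm of the degree-$D$ part of the likelihood ratio is the expectation of $(1+\sum_{j\ge1}\alpha_j^2\rho^j)^m$, truncated to degree $D$ in $\rho=\langle v,v'\rangle$. Since $0\le\mathbb E\rho^i\le(D/n)^{i/2}$ for $i\le D$, it is at most
$$\exp\Big(m\sum_{1\le j\le D}\alpha_j^2(D/n)^{j/2}\Big).$$
Suppose that $\alpha_j=0$ for $1\le j<j_0$, and $|\alpha_j|\le Cq(Cb)^{j/2}$ otherwise, where $j_0\in\{2,4\}$. Then the problem is $D$-hard provided that
$$b\le c\sqrt{n/D}\qquad\text{and}\qquad mq^2(b^2D/n)^{j_0/2}\le c.\tag{9}$$
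We also use that the coefficients of $N(a,1-t)$ are at most $(e^3(a^2+t))^{j/2}$ in absolute value. This follows from Cauchy's estimate for $e^{az-tz^2/2}$ at radius $\sqrt{j/(a^2+t)}$.

(a) Take $A=w_1N(-w_2\sqrt\lambda,1)+w_2N(w_1\sqrt\lambda,1)$. Then (9) applies with $j_0=2$, $q=w_2$ and $b=\lambda$.

(b) For $q\le1/10$, let $Y$ take the values $0,1,-y$ with probabilities $1-3q/2,\ q,\ q/2$. Its third central moment is positive at $y=1$ and negative at $y=3/2$. Choose $y$ so that it vanishes. Then $\mathbb EY\in[q/4,q/2]$ and $\operatorname{Var}Y=\Theta(q)$. The standardised variable $\bar Y$ has its main atom at $-\Theta(\sqrt q)$ and the others at $\pm\Theta(q^{-1/2})$.

Let $A(q,t)$ be the law of $\sqrt t\,\bar Y+\sqrt{1-t}\,g$, for an independent standard normal $g$. It matches three Gaussian moments, so (9) applies with $j_0=4$ and $b=t/q$. Take $q=w_2$, regard the third atom as noise, and choose $t$ with $t/(1-t)=\lambda\operatorname{Var}Y$. This is an instance with $\Sigma=I-tvv^T$, separation $\lambda$, and $b=\Theta(\bar\lambda)$.

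(c) Let $p_k=w_k+w_3/2$, $q_k=w_3/(3p_k)$ and $t=K^2\epsilon$. The null is $p_1N(0,I)+p_2N(\sqrt\lambda e_1,I)$. In the alternative, group $k$ has law $A(q_k,t)$ along a random $v\perp e_1$, and its two small atoms count as noise. Both are instances with weights $w_1,w_2,w_3$. Their second means differ by $\Theta(\sqrt{tq_2})=\Theta(K\epsilon)$.

Revealing the group labels only helps a test. The computation above then applies in dimension $n-1$, with $\alpha_j^2$ replaced by $\sum_kp_k\alpha_{k,j}^2$. Since $q_1\le q_2$, we may use (9) with $j_0=4$, $q=q_1=\Theta(\epsilon w_2)$ and $b=\Theta(K^2/w_2)$.

*From estimation to testing.* In (c), compare the estimates with the known null means. In (a) and (b), $\Sigma\preceq I$ and $\mu_2=av$, where $a^2\ge C\ell$ under the hypotheses of Theorem 3.1. If $\hat\mu_2$ has error $O(1)$, then the halfspace $\langle\hat\mu_2,x\rangle>a\|\hat\mu_2\|/2$ has mass at least $w_2/2$. Under the null, it has mass at most $e^{-a^2/8}\le w_2/8$. Checking this for both outputs on $O(1/w_2)$ new samples decides the test. ∎
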